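# How short can a list of trade agreement provisions be? Limits set by unequal agreement sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lasso methods for the three-way gravity model aim to return a short list containing every provision that affects trade. I show that unequal agreement sizes limit all such methods, even when provisions are uncorrelated. Errors are bounded but may be dependent within agreements, effects are small relative to the error bound, and sizes are unobserved independent draws from a distribution with increasing generalized failure rate. An explicit function of that distribution bounds from below the probability that a valid list includes an irrelevant provision. Given finitely many candidate models, bounded remaining fixed effects and untreated comparison flows, capped Poisson scores match the exponent of this bound, up to a constant rescaling of effects and a term logarithmic in the number of models.

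Suppose that sizes are Pareto with index $a$, that a fixed number of the $p$ provisions have equal effects, and that any two models differ in order $n\gg\log p$ agreements. The smallest detectable effect then has order $(\log p/n)^{1/2}$ for $a>2$, $(\log p/n)^{1-1/a}$ for $1<a<2$, and $1/\log(n/\log p)$ for $a=1$. For $a<1$, small effects are not identified. In a design with one provision per agreement, known country-time effects, $\log p\asymp\log n$ and $1\le a<2$, the threshold of the plug-in lasso can be improved by a factor of order $(\log p)^{1/a-1/2}$, and no more.

KEY WORDS: Gravity Model, Lasso, Lower Bounds, Preferential Trade Agreements.
JEL CLASSIFICATION: C14, C23, C52, C55, F14.

## 1 Introduction

Trade agreements contain hundreds of provisions, and negotiators would like to know which of them raise trade. Breinlich, Corradi, Rocha, Ruta, Santos Silva, and Zylkin (2026) treat this as a variable selection problem. They add a plug-in lasso penalty to the Poisson pseudo-maximum likelihood (PPML) estimator of a three-way gravity model, cluster by agreement, and report a near-oracle convergence rate. Since collinearity can hide relevant provisions, they also propose the bootstrap lasso and the iceberg lasso, which lengthen the list to make it more likely to contain the causal ones.

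A second obstacle is that agreements differ enormously in the trade they cover. PPML weights them by that trade, so a few agreements can dominate its score. This looks easy to repair. When errors are multiplicative and bounded, every agreement reveals its size up to a constant factor, and a small agreement measures a growth rate as precisely as a large one. One might therefore expect a better method to use all agreements about equally.

In this paper, I show that this is impossible in general, and I determine how much reweighting is possible. The assumptions are bounded errors, arbitrary dependence within agreements, small effects, and a size distribution from a class that includes the Pareto and lognormal families. Weights computed from observed trade are correlated with the errors and so create bias. Capping large agreements trades this bias against variance. Theorem 1 shows that no method improves on that trade-off by more than constants. Theorem 2 attains it for finitely many candidate models, given comparison flows and bounded remaining fixed effects. Theorem 3 finds the distance between the plug-in lasso and the limit in a simple design, and shows that the bootstrap and iceberg extensions do not close it.

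These results relate to three literatures. The first concerns multiplicative panel models. Chamberlain (1992) and Hahn (1997) study efficiency under conditional mean restrictions with finite moments. Weidner and Zylkin (2021) show that PPML is the only generally consistent member of a family of three-way pseudo-likelihood estimators. The lower bound here covers every procedure, holds in finite samples, and requires no moments of the sizes.

The second concerns heavy tails. Egger, Ji, and Wang (2026) obtain a stable limit for PPML when shocks have Pareto tails and conditional means are bounded. I study the reverse case, in which the heavy tail belongs to a nuisance parameter. Sasaki and Wang (2022) show that weighting by observed cluster sizes restores the usual rate when those sizes have a heavy tail. Theorem 1 rules out such a repair when size is a fixed effect. The exponent $1-1/a$ is familiar from mean estimation (Devroye, Lerasle, Lugosi, and Oliveira, 2016), where lower bounds move rare large observations. Here the errors are bounded and the size distribution is known, so a different construction is needed.

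Finally, I borrow several tools. Bounding the length of a confidence set through its false inclusions goes back to Pratt (1961). The upper bound combines products of flows that cancel fixed effects (Jochmans, 2017; Yang and Zhang, 2023), pairwise tests (Birgé, 1983), and products of bets (Waudby-Smith and Ramdas, 2024).

Section 2 describes the setting, Section 3 gives the bounds, and Section 4 compares them with the lasso methods. Section 5 concludes. Proofs are in the Appendices.

## 2 The Setting

### 2.1 The Gravity Model

Exports from $i$ to $j$ at date $t$ are

$$y_{ijt}=\exp(x_{ijt}'\beta+\alpha_{it}+\gamma_{jt}+\eta_{ij})\,\varepsilon_{ijt}. \tag{1}$$

There are $G$ agreements, covering disjoint sets of directed pairs. Each is observed before and after it enters into force. Agreement $g$ has a non-random provision vector $x_g\in\{0,1\}^p$, with $p\ge2$. For its pairs, $x_{ijt}=x_g$ once it is in force. In all other cases $x_{ijt}=0$.

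Agreement $g$ also has an unobserved size $A_g>0$. For its pairs $\eta_{ij}=\log A_g+\bar\eta_{ij}$, and for pairs without an agreement $\eta_{ij}=\bar\eta_{ij}$. The quantities $\alpha_{it}$, $\gamma_{jt}$ and $\bar\eta_{ij}$ are unknown constants. Each agreement, together with its size, is one cluster. Each remaining pair is its own cluster.

**Assumption 1.** Clusters are independent. The errors have mean one given the fixed effects, and $|\log\varepsilon_{ijt}|\le\sigma$, where $0<\sigma\le1$.

I call such errors *admissible*. They may be heteroskedastic and arbitrarily dependent within a cluster.

**Assumption 2.** The sizes have a common density $f$ and survival function $S$, and $r(v)=vf(v)/S(v)$ is nondecreasing where $S(v)>0$.

This is the increasing generalized failure rate condition (see Lariviere, 2006). It holds for Pareto, lognormal, gamma and Weibull sizes. The last assumption is used only for the upper bound.

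**Assumption 3.** The constants $\alpha_{it},\gamma_{jt},\bar\eta_{ij}$ lie in $[-M,M]$. Each agreement covers a pair $(i,j)$ for which there are comparison pairs $(i,j')$, $(i',j)$, $(i',j')$ without an agreement. The $3G$ comparison pairs are distinct.

### 2.2 Honest Lists

Let $\mathcal B$ be a set of candidate coefficient vectors. Throughout, effects are small in the sense that

$$|x_g'(\beta-\beta')|\le\sigma/8\quad\text{for all } g \text{ and all }\beta,\beta'\in\mathcal B. \tag{2}$$

A list $L\subseteq\{1,\dots,p\}$ is *honest* if it contains the support of $\beta$ with probability at least 0.95, for every $\beta\in\mathcal B$ and all admissible errors. It may be randomized, and it may use $\sigma$, $M$ and $S$.

I evaluate the lower bound at particularly well-behaved errors. Put $\tau=\sigma/4$. Let $\xi_g$ be uniform on $[1-\tau,1+\tau]$ and let $\zeta_g$ be a fair sign, independent of each other and of $A_g$. Under *regular errors*, the flows of agreement $g$ have error $\xi_g$ before entry into force and $\xi_g(1+\tau\zeta_g)$ afterwards. Other pairs have any fixed admissible errors.

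## 3 Determining How Short a List Can Be

### 3.1 An Example

The mechanism can be seen by adding one atom to Broome's (1995) version of the two-envelope paradox. Let $(y_0,y_1)$ be trade before and after an agreement. Give $(1,1)$ probability $3/5$. For each integer $k\ge0$, give $(2^k,2^{k+1})$ and $(2^{k+1},2^k)$ probability $(2/3)^k/15$ each. Direct calculation gives

$$E[y_1\mid y_0]=1.1\,y_0\qquad\text{and}\qquad E[y_0\mid y_1]=1.1\,y_1 .$$

If the size is $A=y_0$, the agreement raises trade by 10 percent. If the size is $A=1.1\,y_1$, it lowers trade by about 9 percent. Under both readings the errors have conditional mean one and lie between 0.45 and 1.82. The readings differ in which date carries the noise, and no amount of data separates them.

This example has discrete sizes with an infinite mean. The results below measure how much of the ambiguity remains for every distribution satisfying Assumption 2.

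### 3.2 The Information in One Agreement

For a cap $c>0$, define

$$m_1(c)=E\min(A,c),\qquad m_2(c)=E\min(A,c)^2,\qquad h(c)=\frac{cS(c)}{m_1(c)}.$$

Thus $h(c)$ is the share of capped trade that comes from agreements above the cap. It is continuous and tends to one as $c\to0$. For $0<\omega<1$, let

$$c(\omega)=\inf\{c:h(c)\le\omega\},\qquad R(\omega)=\frac{m_1(c(\omega))^2}{m_2(c(\omega))}.$$

Set $R(\omega)=0$ if $c(\omega)=\infty$, and $R(\omega)=1$ if $\omega\ge1$. The number $R$ is the effective fraction of agreements in use when they are weighted by capped size. Finally, set $J(0)=0$ and

$$J(\Delta)=\frac{\Delta^2}{\sigma^2}\,R\!\left(\frac{|\Delta|}{\sigma^2}\right),\qquad D(u)=\sum_{g=1}^G J(x_g'u). \tag{3}$$

To interpret (3), note that capping at $c$ can cause a bias of order $\sigma^2h(c)$. To detect an effect $\Delta$, one lowers the cap until this bias is comparable to $\Delta$. The squared signal-to-noise ratio per agreement is then $J(\Delta)$.

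The logarithmic derivative of $m_1^2/m_2$ is $2S/m_1-2cS/m_2$, which is nonpositive because $m_2\le cm_1$. Hence $R$ is nondecreasing, and

$$J(\lambda\Delta)\ge\lambda^2J(\Delta)\quad\text{for }\lambda\ge1. \tag{4}$$

**Theorem 1 (lower bound).** *Suppose Assumption 2 and (2) hold, and put $K_0=1280$. Let $P$ be the distribution of the data under $\beta\in\mathcal B$ with regular errors. For each $\beta'\in\mathcal B$, there are admissible errors for which the distribution $Q$ of the data under $\beta'$ satisfies*

$$E_P\big[(dQ/dP)^2\big]\le\exp\{D(K_0(\beta'-\beta))\}.$$

*Consequently, for every honest list and every $k$ with $\beta'_k\ne0$,*

$$P(k\in L)\ge0.9\exp\{-D(K_0(\beta'-\beta))\}.$$

The two models share the same size distribution and the same $\alpha$, $\gamma$ and $\bar\eta$, so knowing these does not help. The bound also does not depend on how many pairs or dates an agreement has.

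**Theorem 2 (upper bound).** *Suppose Assumptions 1–3 and (2) hold and $\mathcal B$ is finite. There are a constant $K_1$, depending only on $M$, and a data-dependent set $\widehat{\mathcal B}\subseteq\mathcal B$ with the following property. Under every $\beta\in\mathcal B$ and all admissible errors, $\Pr(\beta\in\widehat{\mathcal B})\ge0.95$, and for every $\beta'\in\mathcal B$,*

$$\Pr(\beta'\in\widehat{\mathcal B})\le20|\mathcal B|\exp\{-D((\beta'-\beta)/K_1)\}.$$

*In particular, the union $L^*$ of the supports of the members of $\widehat{\mathcal B}$ is honest.*

### 3.3 Consequences for Variable Selection

The iceberg lasso searches for provisions that can stand in for a selected one. The theorems identify the provisions that no method can separate from the causal one.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\mathcal B$ consist of the $p$ vectors with one entry equal to $b>0$ and the others zero. Let provision 1 be causal, and let $n_k$ count the agreements that contain exactly one of provisions 1 and $k$.*

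*(i) If $n_kJ(K_0b)\le1$, then under regular errors every honest list contains $k$ with probability at least 0.33.*

*(ii) With probability at least $1-1/p$, the list $L^*$ contains no $k$ with $n_kJ(b/K_1)\ge3(1+\log p)$.*

The unavoidable iceberg is therefore a ball around the causal provision, with distance counted in agreements. Up to rescaling $b$ and a factor $\log p$, its radius is $1/J(b)$. This radius depends on the size distribution, which regressions of provisions on other provisions do not use. Under Zipf's law it grows exponentially in $\sigma^2/b$.

Next, let $\mathcal B$ consist of the vectors with $s$ entries equal to $b$ and the others zero, where $0<sb\le\sigma/8$. Say that the design has *resolution* $n$ if two conditions hold:

- Any two provisions differ in at most $2n$ agreements.
- Any two candidates assign different effects to at least $n/4$ agreements.

Provisions assigned by independent fair coins have resolution $G$ with probability at least $1-p^{2s}e^{-G/8}$. Define

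$$b_n=\inf\{b>0:nJ(b)\ge\log p\}.$$

**Corollary 2.** *Under the assumptions of Theorem 2, suppose the design has resolution $n$.*

*(i) If $b\le\delta b_n/K_0$ with $0<\delta<1$, then under regular errors every honest list has $E|L|\ge0.9(p-s)p^{-2\delta^2}$.*

*(ii) If $b\ge K_1\sqrt{8s+4}\,b_n$, then $L^*$ equals the set of causal provisions with probability at least $0.95-20/p$.*

For fixed $s$, a constant factor in the effect thus takes the best list from length $p^{0.99}$ to length $s$. Table 1 evaluates the threshold.

**Table 1: Detection threshold for Pareto sizes, $S(v)=v^{-a}$ for $v\ge1$**

| Tail index | Order of $R(\omega)$ as $\omega\to0$ | Order of $b_n$ |
|---|---|---|
| $a>2$ | $1$ | $\sigma^2q^{1/2}$ |
| $a=2$ | $1/\log(1/\omega)$ | $\sigma^2(q\log(1/q))^{1/2}$ |
| $1<a<2$ | $\omega^{(2-a)/(a-1)}$ | $\sigma^2q^{1-1/a}$ |
| $a=1$ | $\omega^{-2}e^{-1/\omega}$ | $\sigma^2/\log(1/q)$ |
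| $0<a<1$ | zero for $\omega\le1-a$ | $(1-a)\sigma^2$ |

Note: $q=\log p/(n\sigma^2)\to0$. Implied constants depend only on $a$.

The first row is the usual near-oracle rate $\sigma\sqrt{\log p/n}$. For fixed $s$ and large $p$, no estimator attains that rate uniformly in the other rows. Indeed, if its $L_1$ error were below $b/2$ with probability 0.95 throughout the model, its $s$ largest entries would form an honest list, contradicting part (i) with $\delta=1/2$.

In the last row, identification fails. If $|x_g'(\beta'-\beta)|\le(1-a)\sigma^2/K_0$ for all $g$, Theorem 1 gives $Q=P$, whatever the number of agreements.

### 3.4 Discussion and Caveats

First, $A_g$ is the part of an agreement's size that the researcher does not know from outside information, since a known factor can be divided out. Egger, Ji, and Wang (2026) estimate tail indices of about 1.0 to 1.9 for international sales. Those estimates concern raw flows and are not estimates of $a$.

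Second, the lower bound uses dependence between an agreement's errors at different dates. Clustering allows this dependence, and I make no claim for models that exclude it. The bound remains valid for any larger class of errors, including classes with zero flows.

Third, $L^*$ is a theoretical benchmark. It enumerates $\mathcal B$ and is tuned using $\sigma$, $M$ and $S$. The constants are not optimized, so the theorems give no numerical verdict on the empirical findings of Breinlich et al. (2026). Nor do they dispute the near-oracle theorem of that paper under its own conditions. They show where such a theorem cannot be extended.

## 4 Results for the Lasso Methods

To isolate the role of size, consider two dates and one pair per agreement, with $\alpha$, $\gamma$ and $\bar\eta$ known to be zero. Only pair effects and provision effects are estimated. Each agreement has exactly one provision, and each provision appears in $n$ agreements. Provision 1 has effect $b\in(0,\sigma/8]$, and the others have none. This design has resolution $n$. Corollary 2 applies without comparison flows (see Appendix B).

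I use the cluster penalty of Belloni, Chernozhukov, Hansen, and Kozbur (2016). The penalty on a coefficient in the summed Poisson objective is $\ell_p$ times the root sum of its squared cluster scores. Here $\ell_p/\sqrt{2\log p}$ tends to a constant greater than one. Scores are first computed from the fit without provisions, and may then be updated any number of times.

The iceberg lasso adds provisions that predict those selected. The bootstrap lasso resamples agreements and keeps the provisions whose selection frequency reaches a fixed positive cutoff. Put

$$b_n^{\rm PI}=\frac{\sqrt{\log p}}{e_n},\qquad e_n=\begin{cases}n^{1-1/a},&1<a<2,\\ \log n,&a=1,\\ 1,&0<a<1.\end{cases}$$

**Theorem 3.** *In this design, let the errors be regular and the sizes Pareto with index $a<2$. Fix $a$ and $\sigma$, and let $n,p\to\infty$. Each of the following holds with probability tending to one.*

*(i) If $b/b_n^{\rm PI}\to0$, the plug-in and iceberg lassos select nothing. The bootstrap lasso omits provision 1, whatever the number of replications.*

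*(ii) If $b/b_n^{\rm PI}\to\infty$, the plug-in lasso selects exactly provision 1.*

When $\log p\asymp\log n$ and $1\le a<2$, Table 1 gives

$$b_n^{\rm PI}/b_n\asymp(\log p)^{1/a-1/2}.$$

For $b_n\ll b\ll b_n^{\rm PI}$, all three lasso methods miss a provision that $L^*$ isolates. For $b\ll b_n$, every honest list has expected length $p^{1-o(1)}$. For $a<1$, the lasso methods miss every effect in $(0,\sigma/8]$, while $L^*$ finds those above a constant multiple of $(1-a)\sigma^2$.

## 5 Conclusions

With bounded clustered errors and unobserved sizes satisfying Assumption 2, the information that an agreement carries about a small effect is governed by the function $J$. When sizes have a Pareto tail with index below two, this information is far smaller than a count of agreements suggests, and lists may have to be long even without collinearity. In the design of Section 4, with $1\le a<2$ and $\log p\asymp\log n$, capping improves on the plug-in lasso by a power of $\log p$. The rest of the loss can be recovered only with further assumptions on the errors or outside information on sizes.

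## Appendix A: Proof of Theorem 1

The construction biases the sign $\zeta$. The bias shifts expected trade by the same proportion at every true size $A$, but it largely cancels given the observed size $A\xi$.

**Lemma 1.** *Let $0<|\Delta|\le\sigma/8$ and $d=(e^\Delta-1)/\tau$. Let $A$ satisfy Assumption 2, and let $\xi$ be independent of $A$ and uniform on $[1-\tau,1+\tau]$. There is a function $\psi=\psi(A,\xi)$ with $|\psi|\le1$ such that*

$$E[\xi\psi\mid A]=d,\qquad E\big[(E[\psi\mid A\xi])^2\big]\le J(K_0\Delta).$$

*Proof.* We have $|d|\le8|\Delta|/\sigma\le1$. Put $\omega=320|\Delta|/\sigma^2$, so that

$$|d|/\omega\le\sigma/40,\qquad J(K_0\Delta)=K_0^2(\Delta/\sigma)^2R(4\omega).$$

If $\omega\ge1/4$, then $R(4\omega)=1$ and $\psi=d$ works. Assume from now on that $\omega<1/4$, and write $c=c(\omega)$. By definition, $h(v)\ge\omega$ for $v\le c$, and $h(c)=\omega$ if $c$ is finite.

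*Step 1: the part of the bias that remains visible.* If $c=\infty$, set $z\equiv0$. Otherwise let $M_k=E[A^k\mathbf 1\{A\le c\}]$ for $k=1,2$, and set

$$z(v)=d\,vM_1/M_2\ \text{ for }v\le c,\qquad z(v)=d\ \text{ for }v>c.$$

To bound $z$, note that $S(v/2)/S(v)=\exp\int_{v/2}^v r(u)\,du/u$ is nondecreasing in $v$. If $S(c/2)\le\frac32S(c)$, it would follow that

$$m_1(c)=\int_0^cS(v)\,dv\le\sum_{k\ge1}\frac c{2^k}\Big(\frac32\Big)^kS(c)=3cS(c).$$

This contradicts $h(c)<1/4$. Hence $\Pr(c/2<A\le c)\ge S(c)/2$, which gives

$$M_2\ge c^2S(c)/8,\qquad m_2(c)=M_2+c^2S(c)\le9M_2.$$

Therefore $cM_1/M_2\le8m_1(c)/(cS(c))=8/\omega$. Since $z$ and $d$ have the same sign,

$$\max(|z|,|d-z|)\le8|d|/\omega\le1/5. \tag{5}$$

Also $m_1^2\ge cS(c)m_1\ge S(c)m_2$ at $c$, so $S(c)\le R(\omega)$. It follows that

$$Ez(A)^2=d^2\{M_1^2/M_2+S(c)\}\le10d^2R(\omega)\le J(K_0\Delta). \tag{6}$$

The bounds in (5), and the bound on $Ez(A)^2$ in (6), also hold when $c=\infty$.

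*Step 2: the part to be hidden.* Define

$$H(v)=\int_0^v uf(u)\{d-z(u)\}\,du.$$

If $c$ is finite, then $H(c)=0$ and $H$ vanishes beyond $c$. On $[0,c]$, the function $H/d$ first rises and then falls. So for $v\le c$, whether or not $c$ is finite,

$$0\le\frac{H(v)}d\le\int_0^vuf(u)\,du=\int_0^vr(u)S(u)\,du\le r(v)m_1(v)=\frac{v^2f(v)}{h(v)}.$$

Thus, for all $v$,

$$|H(v)|\le(\sigma/40)\,v^2f(v). \tag{7}$$

*Step 3: the function $\psi$.* On $[1-\tau,1+\tau]$, let $\kappa(\xi)=2(1-|\xi-1|/\tau)$. With the convention $0/0=0$, define

$$\psi(v,\xi)=z(v)+\{d-z(v)\}\kappa(\xi)-\frac{H(v)}{v^2f(v)}\{2\kappa(\xi)+\xi\kappa'(\xi)\}.$$

Here $0\le\kappa\le2$ and $|2\kappa+\xi\kappa'|\le6+2/\tau\le16/\sigma$. By (5) and (7), $|\psi|\le\frac15+\frac25+\frac25=1$.

By symmetry, $E[\xi\kappa(\xi)]=E\kappa(\xi)=1$. Moreover, $\xi(2\kappa+\xi\kappa')=(\xi^2\kappa)'$ has mean zero, because $\kappa$ vanishes at both endpoints. Hence $E[\xi\psi\mid A]=z+(d-z)=d$.

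*Step 4: cancellation.* The joint density of $(A,A\xi)$ at $(v,y)$ is $f(v)/(2\tau v)$, for $y/(1+\tau)\le v\le y/(1-\tau)$. On that interval, almost everywhere,

$$\frac{f(v)}v\{\psi(v,y/v)-z(v)\}=\frac{\partial}{\partial v}\left[\frac{H(v)}{v^2}\,\kappa(y/v)\right].$$

The bracket is absolutely continuous and vanishes at both endpoints, so the left side integrates to zero. Therefore $E[\psi\mid A\xi]=E[z(A)\mid A\xi]$. Jensen's inequality and (6) complete the proof. ∎

*Proof of Theorem 1.* Let $\Delta_g=x_g'(\beta'-\beta)$. Take $\psi_g$ from Lemma 1, with $\psi_g=0$ if $\Delta_g=0$. Under $\beta'$, draw $A_g$ and $\xi_g$ as before, and give the sign $\zeta_g$ conditional mean $\psi_g(A_g,\xi_g)$. Let the errors of agreement $g$ be $\xi_g$ before entry into force and $e^{-\Delta_g}\xi_g(1+\tau\zeta_g)$ afterwards. Leave the other clusters unchanged.

By Lemma 1, both errors have mean one given $A_g$. Their logarithms are at most $-2\log(1-\tau)+\sigma/8\le2\sigma/3+\sigma/8$ in absolute value. They are therefore admissible.

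In both models, the flows of agreement $g$ are the same function of $(A_g\xi_g,\zeta_g)$. The likelihood ratio of this pair is $1+\zeta_gE[\psi_g\mid A_g\xi_g]$. Its second moment under $P$ is at most $1+J(K_0\Delta_g)$. Multiplying over the independent agreements proves the first claim.

For the second claim, honesty and the Cauchy–Schwarz inequality give

$$0.95^2\le Q(k\in L)^2\le P(k\in L)\,E_P[(dQ/dP)^2].\qquad∎$$

## Appendix B: Proof of Theorem 2

**Lemma 2.** *Suppose Assumptions 1–3 hold, and let $\Delta=\theta_1-\theta_0$ satisfy $|\Delta|\le\sigma/8$. There is a statistic $B_g(\theta_0,\theta_1)$, computed from agreement $g$ and its comparison pairs, such that*

$$EB_g\le1\ \text{ if }x_g'\beta=\theta_0,\qquad E[1/B_g]\le e^{-J(\Delta/K_1)}\ \text{ if }x_g'\beta=\theta_1 .$$

*In both cases $1/2\le B_g\le3/2$.*

*Proof.* Label one date before entry into force 0 and one date after it 1. Put

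$$U=y_{ij0}\,y_{i'j'0}\,y_{ij'1}\,y_{i'j1},\qquad V=y_{ij1}\,y_{i'j'1}\,y_{ij'0}\,y_{i'j0}.$$

In the design of Section 4, take $U=y_{ij0}$ and $V=y_{ij1}$ instead. The factors of each product come from different clusters, and the two products contain the same fixed effects. Write $A=A_g$ and $\theta=x_g'\beta\in\{\theta_0,\theta_1\}$. Then

$$E[U\mid A]=\mu,\qquad E[V\mid A]=\mu e^\theta,\qquad \Lambda^{-1}\le\mu/A\le\Lambda:=e^{12M}.$$

Each product lies within a factor $e^{4\sigma}$ of its conditional mean. Hence $W=\operatorname{sign}(\Delta)(e^{-\theta_0}V-U)$ satisfies $|W|\le C\sigma\mu$, where $C$ denotes an absolute constant. Its conditional mean is zero under $\theta_0$ and at least $\mu|\Delta|/2$ under $\theta_1$.

Let $\omega=|\Delta|/(K\sigma^2)$, with $K$ chosen below. If $\Delta=0$, or if $\omega<1$ and $c(\omega)=\infty$, take $B_g=1$. Two cases remain.

*Case 1: $\omega<1$ and $c=c(\omega)$ is finite.* Put

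$$\bar c=e^{12}\Lambda c,\qquad w(u)=\min(1,\bar c/u),\qquad I=\mathbf 1\{U>\bar ce^{-8\sigma}\}.$$

If $\mu\le\bar ce^{-4\sigma}$, then $w(U)=w(\mu)=1$. Otherwise $I=1$ and $|w(U)-w(\mu)|\le C\sigma w(\mu)$. Since $\mu w(\mu)\le\bar c$, there is an absolute constant $C_1$ such that

$$|\{w(U)-w(\mu)\}W|\le C_1\sigma^2\bar cI.$$

The observable statistic $Z=w(U)W-C_1\sigma^2\bar cI$ therefore satisfies

$$w(\mu)W-2C_1\sigma^2\bar cI\le Z\le w(\mu)W. \tag{8}$$

Under $\theta_0$, this gives $EZ\le0$.

Next, $I=1$ implies $\mu>\bar ce^{-12\sigma}\ge\Lambda c$, and hence $A>c$. Write $m_k=m_k(c)$. Then $EI\le S(c)=\omega m_1/c$. Also $\mu w(\mu)\ge\min(A,c)/\Lambda$. Choose $K=8C_1e^{12}\Lambda^2$. Under $\theta_1$, (8) gives

$$EZ\ge\frac{|\Delta|m_1}{2\Lambda}-2C_1e^{12}\Lambda\sigma^2\omega m_1=\frac{|\Delta|m_1}{4\Lambda}.$$

Inequality (8) also gives $|Z|\le C_2\sigma\min(A,c)$, with $C_2$ depending only on $M$.

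Set $B_g=1+\lambda Z$, where $\lambda=\nu|\Delta|m_1/(\sigma^2m_2)$ and

$$\nu=\min\{1/(2C_2K),\ 1/(16\Lambda C_2^2)\}.$$

Since $m_2\ge c^2S(c)=c\omega m_1$, we have $\lambda|Z|\le\nu C_2K\sigma\le1/2$. Under $\theta_0$, $EB_g\le1$. Under $\theta_1$, the inequality $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$ gives

$$E[1/B_g]\le1-\Big(\frac\nu{4\Lambda}-2\nu^2C_2^2\Big)\frac{\Delta^2m_1^2}{\sigma^2m_2}\le\exp\Big\{-\frac\nu{8\Lambda}\frac{\Delta^2}{\sigma^2}R(\omega)\Big\}. \tag{9}$$

*Case 2: $\omega\ge1$.* We may take $C_1\ge1$ large enough that $|W/U-W/\mu|\le C_1\sigma^2$. Put $Z=W/U-C_1\sigma^2$, so that

$$W/\mu-2C_1\sigma^2\le Z\le W/\mu.$$

Then $EZ\le0$ under $\theta_0$. Under $\theta_1$, $EZ\ge|\Delta|/4$ because $\sigma^2\le|\Delta|/K$. We may also take $C_2$ large enough that $|Z|\le C_2\sigma$. With $\lambda=\nu|\Delta|/\sigma^2$ and $B_g=1+\lambda Z$, we again have $\lambda|Z|\le1/2$, and (9) holds with $m_1$, $m_2$ and $R(\omega)$ replaced by one.

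Since $R$ is nondecreasing, $K_1=\max\{K,(8\Lambda/\nu)^{1/2}\}$ works in all cases. ∎

*Proof of Theorem 2.* Let $B(\beta,\beta')=\prod_gB_g(x_g'\beta,x_g'\beta')$. The factors use disjoint clusters and are independent. Define

$$\widehat{\mathcal B}=\{\beta\in\mathcal B:B(\beta,\beta')<20|\mathcal B|\text{ for all }\beta'\in\mathcal B\}.$$

If $\beta$ is true, then $EB(\beta,\beta')\le1$ for each $\beta'$. Markov's inequality and a union bound give $\Pr(\beta\notin\widehat{\mathcal B})\le0.05$. Also

$$\Pr(\beta'\in\widehat{\mathcal B})\le\Pr\{B(\beta',\beta)<20|\mathcal B|\}\le20|\mathcal B|\,E[1/B(\beta',\beta)].$$

Lemma 2 bounds the last expectation by $\exp\{-D((\beta'-\beta)/K_1)\}$. ∎

## Appendix C: The Corollaries and Table 1

*Corollary 1.* If $\beta'$ makes provision $k$ causal, then $D(\lambda(\beta'-\beta))=n_kJ(\lambda b)$ for every $\lambda>0$. Part (i) follows from Theorem 1, since $0.9/e>0.33$. In part (ii), Theorem 2 and a union bound give failure probability at most $20p^2e^{-3}p^{-3}<1/p$.

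*Corollary 2.* By (4) and the definition of $b_n$,

$$nJ(\delta b_n)\le\delta^2\log p\ \text{ for }\delta<1,\qquad nJ(\lambda b_n)\ge\lambda^2\log p\ \text{ for }\lambda>1.$$

For (i), form $\beta'$ by exchanging one causal provision for an irrelevant provision $k$. Then $D(K_0(\beta'-\beta))\le2nJ(K_0b)\le2\delta^2\log p$. Sum the bound of Theorem 1 over the $p-s$ choices of $k$.

For (ii), unequal agreement effects differ by at least $b$. So each $\beta'\ne\beta$ has

$$D((\beta'-\beta)/K_1)\ge(n/4)J(b/K_1)\ge(2s+1)\log p.$$

Apply Theorem 2 and a union bound, using $|\mathcal B|\le p^s$.

For fair coins, $x_g'(\beta-\beta')\ne0$ with probability at least $1/2$. To see this, condition on all entries of $x_g$ except one at which $\beta$ and $\beta'$ differ. Hoeffding's inequality and a union bound give the stated probability of resolution $G$.

*Table 1.* By (3), $b_n/\sigma^2=\inf\{\omega:\omega^2R(\omega)\ge q\}$. For $c\ge1$,

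$$m_1=1+\int_1^cv^{-a}dv,\qquad m_2=1+2\int_1^cv^{1-a}dv,\qquad h=c^{1-a}/m_1.$$

- If $a>1$, then $m_1\asymp1$ and $c(\omega)\asymp\omega^{-1/(a-1)}$. The order of $m_2$ is $1$, $\log c$ or $c^{2-a}$ according as $a>2$, $a=2$ or $a<2$.
- If $a=1$, then $c(\omega)=e^{1/\omega-1}$, $m_1=1/\omega$ and $m_2=2c(\omega)-1$.
- If $a<1$, then $h(c)=(1-a)/(1-ac^{a-1})$ decreases strictly to $1-a$. So $R(\omega)=0$ exactly when $\omega\le1-a$.

Substitution gives both columns. ∎

## Appendix D: Proof of Theorem 3

*Reduction to one statistic per provision.* Write $y_{g0},y_{g1}$ for the flows of agreement $g$, and let $u_g=y_{g1}-y_{g0}$. Once the pair effects are concentrated out, the Poisson objective separates across provisions. Up to a constant, provision $k$ contributes the convex function

$$\sum_g\{(y_{g0}+y_{g1})\log(1+e^{\beta_k})-y_{g1}\beta_k\},$$

where sums run over its $n$ agreements. The cluster score is $(y_{g1}-e^{\beta_k}y_{g0})/(1+e^{\beta_k})$, which equals $u_g/2$ at zero. So $k$ is selected in the first round exactly when $|T_k|>\ell_p$, where

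$$T_k=\sum u_g\Big/\Big(\sum u_g^2\Big)^{1/2}.$$

If $k$ is not selected, its scores do not change, and it is never selected later.

Under regular errors, with true effect $\theta\in\{0,b\}$,

$$u_g=A_g\xi_g(e^\theta-1)+e^\theta\tau A_g\xi_g\zeta_g. \tag{10}$$

Since $0\le\theta\le\tau/2$, the ratio $|u_g|/A_g$ lies between two positive constants that depend only on $\sigma$.

*Irrelevant provisions.* For $k\ne1$, the signs of the $u_g$ are fair and independent of their magnitudes. Hoeffding's inequality gives

$$\Pr\Big(\max_{k\ne1}|T_k|>\ell_p\Big)\le2pe^{-\ell_p^2/2}\to0.$$

*Provision 1.* I use three standard limits for $n$ independent Pareto variables with $a<2$. Each of the following converges in distribution to an almost surely positive and finite limit:

- $n^{-2/a}\sum A_g^2$;
- $n^{-1/a}e_n^{-1}\sum A_g$;
- $n^{-1/a}$ times the $m$th largest size, for each fixed $m$.

Conditioning on the sizes shows that the second term in (10) sums to $O_P(n^{1/a})$. The first term sums to a quantity of exact order $be_nn^{1/a}$ in probability. The denominator of $T_1$ has exact order $n^{1/a}$ in probability.

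In case (i), it follows that $T_1=O_P(be_n+1)=o_P(\ell_p)$. The plug-in lasso selects nothing, and the iceberg lasso has nothing to expand.

In case (ii), $\sum u_g/(\ell_pn^{1/a})\to\infty$ in probability. At any value of $\beta_1$, the absolute cluster score is at most $\max(y_{g0},y_{g1})\le2A_g$. In every round, the penalty is therefore at most $2\ell_p(\sum A_g^2)^{1/2}=O_P(\ell_pn^{1/a})$. So provision 1 is selected in every round, with probability tending to one.

*The bootstrap in case (i).* Let $N_g$ be the multiplicity of agreement $g$ in one resample. The multiplicities are independent of the data, with $EN_g=1$ and $EN_g^2\le2$. The conditional mean of the first term in (10) and the conditional second moment of the second term give

$$\sum N_gu_g=O_P\{(be_n+1)n^{1/a}\}.$$

Whether copies of an agreement count as one cluster or several, the resampled denominator is at least $\max\{|u_g|:N_g\ge1\}$. The $m$ largest agreements containing provision 1 are all absent with probability $(1-m/G)^G\le e^{-m}$. Taking $m$ large and using the third limit above shows that the reciprocal of this denominator is $O_P(n^{-1/a})$.

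The resampled statistic is thus $O_P(be_n+1)=o_P(\ell_p)$. The expected selection frequency of provision 1 therefore tends to zero, uniformly in the number of replications. By Markov's inequality, the frequency is below any fixed positive cutoff with probability tending to one. ∎
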